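# Inference-Time Boosting When Most Judges Are Unreliable

Claude

*Autonomous unpublished manuscript*

## Abstract

Can committee search amplify a weak proposer when most of its judges are wrong and nobody knows which? Existing guarantees let all but one proposer fail at a state, yet they trust the critic and the comparator everywhere. We study a panel of $J$ judges of which an unknown $h$ are reliable. If a proposal is sound with probability $\alpha$, the error can be driven to zero exactly when $\alpha>1-1/\lfloor J/h\rfloor$. Below this threshold the system must submit several solutions to the final verifier, and we determine how many. If the reliable judges change from state to state, the number is exponential in the depth, with an explicit base. If they are fixed by the task, the number is bounded, and critics and comparators cease to be interchangeable. For $\alpha\le 1/2$, $J\ge 2h$ and sufficiently deep tasks, critics need exactly $\lfloor J/h\rfloor$ submissions, whereas comparators need exactly $J-2h+2$, the chromatic number of a Kneser graph. We give the corresponding formulas for every $\alpha$ and solve two kinds of mixed panel. For one of them we prove a new rainbow strengthening of the Alon–Frankl–Lovász theorem.

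## 1 Introduction

Committee search builds a solution one move at a time. A proposer samples moves, critics reject some, and comparators rank the rest. Sunkaraneni et al. [1] show that this process turns small local edges into reliable trajectories. Their two hypotheses have different forms. Coverage is required only of *some* member of a proposer portfolio, and the system need not know which. Identifiability is required of a *known* critic and comparator at every state. They note that verifiers may share blind spots, but do not model them.

We ask what happens when judges receive the same allowance as proposers: only some unknown members of a panel have an edge. Pooling the votes is then unsafe. If an unreliable majority puts unsound moves first, the pooled Copeland winner is unsound whenever any proposal is. We determine what the best protocol can guarantee instead.

**Running example.** A code-repair system has 100 judges, of which an unknown 20 are reliable on the repository at hand. If more than 80% of proposed edits are sound, one submission suffices. If at most half are sound, the table gives the exact number of submissions needed for vanishing error on deep tasks. Comparators are *aligned* if the reliable ones agree on all pairs, including pairs of correct edits.

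| Panel | Submissions |
|---|---|
| 100 critics, or 100 aligned comparators | 5 |
| 50 critics and 50 ordinary comparators | 14 |
| 50 aligned and 50 ordinary comparators | 25 |
| 100 ordinary comparators | 62 |

**Contributions.**

(i) **Coverage can replace a reliable majority.** A veto protocol amplifies whenever $\alpha>1-1/\lfloor J/h\rfloor$, and no protocol does so otherwise (Theorem 1).

(ii) **Below the threshold, selection only rounds coverage up.** The best one-step success probability is the next value of a 0/1 matrix game with $\lfloor J/h\rfloor$ rows. When blind spots move, this value compounds exactly along a trajectory (Theorem 2).

(iii) **Critics and comparators separate.** When blind spots are fixed, we characterize optimal success for each type of judge and every number of submissions (Theorem 3).

(iv) **Exact formulas for mixed panels.** We determine the number of submissions when ordinary comparators are mixed with critics, for $\alpha\le1/2$, or with aligned comparators, for every $\alpha$ (Theorems 4 and 5). The latter result rests on a new coloring theorem (Theorem 6).

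## 2 Related Work

**Inference-time amplification.** We use the state systems and edges of [1]. Chen et al. [2] prove related guarantees for tournaments with one trusted comparison procedure. Correlated errors in judge panels are documented in [3], and [4] aggregates scores when a minority of judges is corrupted. Returning a short list when the reliable part is a minority is the idea of list-decodable learning [5]. Examining the first disagreement between untrusted parties comes from refereed delegation [6].

**Vetoes and lotteries.** Our local rule is voting by veto [7]. The closest one-step work is that of Bogomolnaia, Holzman and Moulin [8], who study the rank guarantees that a lottery can offer all voters at once. The max-min lottery in Theorem 2 is the egalitarian rule for dichotomous preferences [9]. These works concern a single decision. Our separation between critics and comparators arises over several steps.

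**Kneser hypergraphs.** Lovász [10] and Alon, Frankl and Lovász [11] determined the chromatic numbers of Kneser graphs and hypergraphs. Moran and Yehudayoff [12] used Kneser graphs to bound weak $\varepsilon$-nets from below. For two actions and ordinary comparators, our lower bound on submissions is essentially their argument. Theorem 6 follows the general plan of [11], but allows several colorings on sets of different sizes. Its case $q=2$ with $n$ even also follows from the alternation bound of [13], and products of Kneser hypergraphs are treated in [14]. To our knowledge the general statement is new.

## 3 Committee Search with a Panel of Judges

As in [1], a task has a set of *valid* states containing the initial state. Each valid state has a rank in $\{0,\dots,L\}$, and those of rank zero are *terminal*. An action at a valid state is *sound* if it leads to a valid state of smaller rank. A protocol sees neither validity nor rank. It does see when a state is *complete*, meaning that it has no actions. A valid state is complete exactly when it is terminal. All calls use fresh randomness.

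**Assumption 1 (Coverage).** At every valid nonterminal state, the proposer returns a sound action with probability at least $\alpha\in(0,1)$.

**Definition 1 (Reliable judges).** Fix $\beta,\sigma>0$ and a valid nonterminal state.

- A *critic* is reliable there if it never rejects a sound action and rejects each unsound action with probability at least $\beta$.
- An *ordinary comparator* is reliable there if, given a sound and an unsound action, it prefers the sound one with probability at least $1/2+\sigma$.
- An *aligned comparator* is reliable there if, given two distinct actions, it follows a hidden reference order with probability at least $1/2+\sigma$. This order is shared by all aligned comparators and puts the sound actions first.

The first two notions are those of [1]. Unreliable judges may answer arbitrarily.

**Assumption 2 (Panel reliability).** There are $J$ judges, and $1\le h\le J$. Under *state-level reliability*, at least $h$ judges are reliable at each valid nonterminal state. Under *task-level reliability*, one unknown set $H$ of $h$ judges is reliable at all such states.

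A protocol knows the parameters and the type of each judge. It may make any finite number of calls and may backtrack. It then *submits* at most $N$ states, and succeeds if one is terminal. Submitting them adaptively would not help, since every answer before the first success is a rejection.

Let $\mathrm{Succ}(N)$ be the supremum, over protocols, of the worst-case success probability. Let $N^*$ be the least $N$ with $\mathrm{Succ}(N)=1$. Write $x_+=\max\{x,0\}$ and

$$M=\lfloor J/h\rfloor,\qquad q=\lceil 1/(1-\alpha)\rceil,\qquad \kappa=q-1 .$$

Thus $1-1/\kappa<\alpha\le1-1/q$, and $q=2$ exactly when $\alpha\le1/2$. A family of sets is *$q$-free* if it has no $q$ pairwise disjoint members.

**Polls.** A *poll* at a state draws $k$ proposals, indexed by $[k]$.

- Each critic is called $m$ times per proposal. It reports the set of proposals it never rejected, and it *endorses* that set.
- Each comparator is called an odd number $r$ of times per pair. It reports its majority tournament, with identical actions ordered by index. It *endorses* every $S\subseteq[k]$ whose members beat all nonmembers.

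Two sets endorsed by the same judge are nested.

Given $0\le\theta<\alpha$, call $S$ *large* if $|S|>\theta k$. A poll at a valid state is *clean* if the set of sound proposals is large, every reliable judge endorses it, and the reliable aligned comparators report the same tournament. Polls at invalid states count as clean. By Hoeffding's inequality and a union bound, a poll fails to be clean with probability at most

$$\varepsilon=e^{-2k(\alpha-\theta)^2}+Jke^{-\beta m}+Jk^2e^{-2r\sigma^2}. \tag{1}$$

A *run* starts at the initial state and alternates polls and moves. It stops at a complete state or after $L$ moves. A run whose moves are all sound ends at a terminal state.

## 4 From Coverage to Vetoes

Let $\mathcal F$ be a family of nonempty sets of judges. In a poll, call $S\subseteq[k]$ *plausible* if it is large and is endorsed by all members of some $F\in\mathcal F$.

**Lemma 1 (Veto step).** *Suppose $\mathcal F$ has at most $\nu$ pairwise disjoint members. Then there are at most $\nu$ minimal plausible sets. If $\theta=1-1/\nu$, some proposal belongs to every plausible set.*

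A *veto run for $\mathcal F$* always moves to such a proposal. At a clean poll at a valid state, the move is sound provided that all members of some $F\in\mathcal F$ endorse the set of sound proposals.

**Theorem 1 (Amplification threshold).** *The following hold for every panel and both forms of reliability.*

*(a) If $\alpha>1-1/M$, the veto run for the family of all $h$-sets fails with probability at most $L\varepsilon$, where $\theta=1-1/M$.*

*(b) If $\alpha\le1-1/M$, then $\mathrm{Succ}(1)\le1-1/q$, already for $L=1$.*

For $M=1$, part (a) is the familiar case of a reliable majority. Coverage above $1/2$ lets any reliable fraction above $1/3$ suffice, coverage above $2/3$ lets any fraction above $1/4$ suffice, and so on. Coverage cannot create an identification signal [1, Proposition 1], but it can make one usable when its source is unknown.

## 5 Blind Spots That Move Along a Trajectory

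The *value* of a 0/1 matrix $W$ is $\max_p\min_i(Wp)_i$, where $p$ ranges over distributions on columns. Let $\mathcal V_M$ be the set of values of such matrices with at most $M$ rows. It is finite, since repeated columns are irrelevant. Put

$$v=\min\{x\in\mathcal V_M:x\ge\alpha\}.$$

**Theorem 2 (The selection staircase).** *For every panel, under state-level reliability,*

$$1-(1-v^L)^N\le\mathrm{Succ}(N)\le Nv^L .$$

*In particular, $\mathrm{Succ}(1)=v^L$, and success probability $1/2$ takes $\Theta(v^{-L})$ submissions.*

For example, $\mathcal V_3=\{0,\frac13,\frac12,\frac23,1\}$. With one reliable judge among three, coverage $0.51$ can be lifted to $2/3$, coverage $2/3$ cannot be lifted at all, and coverage $0.67$ can be lifted to $1$. Circulant matrices show that $\mathcal V_M$ contains every fraction in $[0,1]$ with denominator at most $M$. At these coverages, no committee improves on a single sample in the worst case.

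## 6 Blind Spots Fixed by the Task

This section assumes task-level reliability and $L\ge(q+1)^J$. The depth condition is used only for the impossibility statements. The protocols achieve the stated guarantees at every depth.

Let $E_q(J,h,N)$ be the largest fraction of the $h$-subsets of $[J]$ that can be covered by $N$ families, each of them $q$-free.

**Theorem 3 (Critics versus comparators).**

*(a) For a panel of critics, $\mathrm{Succ}(N)=\min\{1,N\kappa/M\}$. Hence $N^*=\lceil M/\kappa\rceil$.*

*(b) For a panel of ordinary comparators, $\mathrm{Succ}(N)=E_q(J,h,N)$. If $J\ge qh$, then*

$$N^*=\left\lceil\frac{J-q(h-1)}{q-1}\right\rceil .$$

The gap comes from states with several sound actions. Reliable critics agree there, so a disagreement proves that one of two critics is unreliable. Reliable comparators may disagree there, so a disagreement proves nothing.

For $N=1$, evaluating (b) is exactly the Erdős matching problem. The Erdős–Ko–Rado theorem [15] gives $E_2(J,h,1)=h/J$ for $J\ge2h$. With a weak proposer, it is therefore optimal to follow one random comparator and ignore the others. Frankl's theorem [16] gives

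$$E_q(J,h,1)=1-\binom{J-\kappa}{h}\Big/\binom Jh\qquad\text{for }J\ge(2\kappa+1)h-\kappa .$$

In this range it is optimal to give vetoes to $\kappa$ random comparators.

We next consider mixed panels, with $J=J_1+J_2$.

**Theorem 4 (Critics together with comparators).** *Let $\alpha\le1/2$. For $J_1$ critics and $J_2$ ordinary comparators,*

$$N^*=\begin{cases}\lfloor J/h\rfloor,&J_2\le2h,\\ J_2-2h+2+\lfloor J_1/h\rfloor,&J_2\ge2h.\end{cases}$$

The first $2h$ comparators thus cost no more than critics. Each further comparator costs one submission.

**Theorem 5 (Partial alignment).** *Let $\alpha\in(0,1)$. For $J_1$ aligned and $J_2$ ordinary comparators, $\mathrm{Succ}(N)=1$ if and only if*

$$J_1<\sum_{c=0}^{N\kappa}w_c,\qquad\text{where}\quad w_c=\min\left\{h,\left(h-\left\lceil\frac{J_2-c}{q}\right\rceil\right)_+\right\}.$$

For $J_2=0$ this gives $N^*=\lceil M/\kappa\rceil$, as for critics. For $q=2$, $J_2\ge2h$ and $J_1<h^2$, the positive $w_c$ are $1,1,2,2,\dots$, and the criterion becomes

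$$N^*=J_2-2h+\left\lceil2\sqrt{J_1+1}\,\right\rceil .$$

In this range, with $h$ fixed, adding $J_1$ judges costs $J_1$ submissions if they are ordinary comparators, about $2\sqrt{J_1}$ if they are aligned, and $\lfloor J_1/h\rfloor$ if they are critics.

The impossibility half of Theorem 5 uses the following result.

**Theorem 6 (Rainbow Kneser theorem).** *Let $q\ge2$, $N\ge1$ and $n\ge0$ be integers. Color with $N$ colors all pairs $(c,X)$ such that*

$$c\in\{0,\dots,N(q-1)\},\qquad X\subseteq[n],\qquad q|X|+c\ge n .$$

*Then some $q$ pairs of the same color have distinct indices $c$ and pairwise disjoint sets $X$.*

For $n=0$ this is the pigeonhole principle. If $N(q-1)<n-q(h-1)$, every admissible $X$ has at least $h$ elements. Colorings that ignore $c$ then give the Alon–Frankl–Lovász lower bound [11]: the $h$-subsets of $[n]$ cannot be split into $N$ families that are $q$-free.

## 7 Discussion and Limitations

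Once judges have blind spots, proposal quality also determines how many conflicting judges one trajectory can satisfy. That number is $q-1$. The results also give a reason to care how comparators rank two correct moves, a choice that has no effect on the guarantees of [1].

The guarantees are worst-case and require known lower bounds on coverage and on $h$. We report no experiments, and we do not bound the time needed to compute optimal families or colorings. The quantity $N^*$ concerns vanishing error. If error $\delta$ is acceptable under task-level reliability, following $O((J/h)\log(1/\delta))$ random judges suffices.

The depth $(q+1)^J$ is not optimized, and we do not determine the exact values at intermediate depths. The separation does appear early: with $J=5$, $h=2$ and $\alpha\le1/2$, five steps force comparators to use three submissions, while critics need two (Appendix B.2). Mixed panels of critics and comparators with $1/2<\alpha\le1-1/M$ remain open.

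## A Proofs for Sections 4 and 5

### A.1 Proof of Lemma 1

Distinct minimal plausible sets are not nested, so no judge endorses two of them. Their witnesses in $\mathcal F$ are therefore pairwise disjoint, and there are at most $\nu$. If $\theta=1-1/\nu$, each omits fewer than $k/\nu$ proposals. Some proposal lies in all of them, and hence in every plausible set. ∎

### A.2 A family of indistinguishable tasks

**Lemma 2 (Hard instances).** *Let $\mathcal W$ be a family of sets of at least $h$ judges each. Suppose that no critic lies in two members, and that any two members have equal or disjoint sets of aligned comparators. Suppose any $N$ subfamilies that are $q$-free cover at most a fraction $\rho$ of $\mathcal W$. If $L$ is at least the number of collections of $q$ pairwise disjoint members, then $\mathrm{Succ}(N)\le\rho$ under task-level reliability. That number is at most $(q+1)^J$.*

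*Proof.* Create one step for each collection $\{W_1,\dots,W_q\}$ of pairwise disjoint members. A collection is specified by placing each judge in one $W_i$ or in none, which gives the stated count. States are strings over $[q]$ with one letter per step taken, and the proposer is uniform.

At the step for $\{W_1,\dots,W_q\}$, critics in $W_i$ reject only action $i$. Comparators in $W_i$ rank $i$ last and the other actions by index. All remaining critics accept everything, and all remaining comparators rank by index.

For $W\in\mathcal W$, define a task, *world $W$*, as follows. Letter $i$ is forbidden at this step exactly when $W=W_i$. A string is valid if it has no forbidden letter, and its rank is the number of remaining steps. Coverage is at least $1-1/q\ge\alpha$.

Every member of $W$ is reliable in world $W$. This is immediate at steps where $W$ is one of the $W_i$. At any other step all actions are sound. The critics of $W$ then lie in no $W_i$ and accept everything. Its ordinary comparators face no constraint. Its aligned comparators all lie in the same $W_i$ or in none, so their common ranking can serve as the reference order.

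The protocol's observations have the same law in all worlds. The worlds in which a given string is terminal form a $q$-free family, because the letter at the step for $\{W_1,\dots,W_q\}$ is forbidden in one of those worlds. Any $N$ submissions thus succeed in at most a fraction $\rho$ of the worlds. Averaging over worlds finishes the proof. ∎

### A.3 Proof of Theorem 1

At most $M$ sets of size $h$ are pairwise disjoint. By Lemma 1 the veto run is defined, and its moves are sound as long as its polls are clean. Part (a) follows from (1).

In (b) we have $q\le M$. Apply Lemma 2 to $q$ disjoint $h$-sets. The resulting task has one step, and $\rho=1-1/q$. ∎

### A.4 Proof of Theorem 2

*Protocol.* Let $\theta$ be the largest element of $\mathcal V_M$ below $\alpha$, and let $\mathcal F$ consist of all $h$-sets. At each poll, form the incidence matrix whose rows are the minimal plausible sets and whose columns are the proposals. If there are no plausible sets, move arbitrarily.

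By Lemma 1 the matrix has at most $M$ rows. The uniform distribution shows that its value exceeds $\theta$, so its value is at least $v$. Draw the move from an optimal column distribution.

At a clean poll at a valid state, the sound proposals contain a minimal plausible set. The move is then sound with probability at least $v$. A run therefore succeeds with probability at least $(v(1-\varepsilon))^L$. Make $N$ independent runs and let $\varepsilon\to0$.

*Impossibility.* Take a matrix $W$ of value $v$ with exactly $M$ rows, repeating rows if necessary. By the minimax theorem there are distributions $p$ and $y$ with $(Wp)_i\ge v$ for all $i$ and $(y^\top W)_a\le v$ for all $a$.

States are strings of at most $L$ columns, and the proposer is $p$. Split the judges into $M$ groups of size at least $h$. Judges in group $i$ accept exactly the columns with a 1 in row $i$, or rank those columns first, breaking ties by index.

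Draw hidden rows $i_1,\dots,i_L$ independently from $y$. A string is valid if each of its letters $a_t$ has $W_{i_t,a_t}=1$, and its rank is the number of remaining steps. Coverage is at least $v\ge\alpha$, and group $i_t$ is reliable at step $t$. The observations do not depend on the hidden rows, and each fixed string is terminal with probability at most $v^L$. A union bound gives $\mathrm{Succ}(N)\le Nv^L$. ∎

## B Proofs of Theorems 3–5

All veto runs below use $q$-free families and $\theta=1-1/\kappa$. The number of polls is bounded independently of $k,m,r$. By (1), all polls are clean with probability arbitrarily close to one, and we work on that event.

### B.1 Sorting judges into blocs

Consider either the critics or the aligned comparators of a panel. We maintain a partition of them into *blocs*, starting from a single bloc. A veto run *represents* a bloc if its family contains the singleton of some member of that bloc.

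In each round, plan some veto runs using the current partition, and carry them out. Suppose the members of some bloc give different reports during a run that represents it. Then split that bloc according to its reports at the first such poll of that run, and start a new round. There are at most $J$ rounds.

**Lemma 3 (Blocs).** *If $H$ contains any of the judges being sorted, these members of $H$ always lie in a single bloc $B^*$. In the last round, every run representing $B^*$ succeeds.*

*Proof.* Consider a run representing $B^*$. Until the bloc first disagrees, its representative gives the same reports as a reliable judge. By induction, all moves up to that point are sound. The first disagreement therefore occurs at a valid state, where the reliable members report identically and are kept together. If the bloc never disagrees, every move is sound. ∎

### B.2 Proof of Theorem 3

*(a)* In each round, arrange the $M'\le M$ blocs of size at least $h$ in a cycle. For each starting position, plan a run whose family consists of one representative from each of $\min\{\kappa,M'\}$ consecutive blocs.

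After the last round, choose a uniform position $t$ and submit the runs starting at $t,t+\kappa,\dots,t+(N-1)\kappa$. One of them represents $B^*$ with probability $\min\{1,N\kappa/M'\}$. Lemma 3 gives the guarantee.

For the matching bound, apply Lemma 2 to $M$ disjoint $h$-sets. A $q$-free subfamily has at most $\kappa$ of them.

*(b)* Take $N$ families attaining $E_q(J,h,N)$, relabel the judges by a uniform permutation, and make a veto run for each family. The set $H$ belongs to one of the families with probability $E_q(J,h,N)$, and that run then succeeds.

For the matching bound, apply Lemma 2 to all $h$-sets. By [11], for $J\ge qh$ the least number of $q$-free families covering all $h$-sets is $\lceil(J-q(h-1))/(q-1)\rceil$. ∎

For the five-step example in Section 7, apply Lemma 2 to the sets $\{i,i+1\}$ in $\mathbb Z_5$. Their disjointness graph is a 5-cycle, which is not 2-colorable.

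### B.3 Proof of Theorem 4

We use Folkman's theorem [17]: if $t\ge0$ is an integer and every vertex set $U$ of a graph contains an independent set of size at least $(|U|-t)/2$, then the graph is $(t+2)$-colorable.

*Protocol for $J_2\le2h$.* If $M=1$, use Theorem 1. Otherwise maintain blocs of critics. Attach to each bloc $B$ a set $X_B$ of comparators, initially all of them. Let $\mathcal G$ consist of all $h$-sets of comparators, together with those sets $B\cup X_B$ that have at least $h$ members. Join two members of $\mathcal G$ if they are disjoint.

Let $U\subseteq\mathcal G$ be nonempty, with independence number $a\ge1$. Each critic lies in at most one member of $U$, and each comparator lies in at most $a$. Hence

$$h|U|\le J_1+aJ_2\le J+2h(a-1).$$

It follows that $|U|-2a\le M-2$. By Folkman's theorem, $\mathcal G$ splits into $M$ families that are 2-free. Make a veto run for each.

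In the run whose family contains $B\cup X_B$, call a poll a *conflict* for $B$ in either of two cases: the members of $B$ disagree, or they agree on a set that some member of $X_B$ does not endorse. If some bloc has a conflict, take its first one. In the first case, split $B$ by reports and let the parts inherit $X_B$. In the second, delete that comparator from $X_B$. Then start again. Each restart shrinks the set $B\cup X_B$ attached to some critic, so there are at most $J^2$ restarts. Submit the runs of the last round.

If $H$ contains no critic, then $H\in\mathcal G$ and its run succeeds. Otherwise, we claim that $H\subseteq B^*\cup X_{B^*}$ always holds for some bloc $B^*$. This is true initially. Before the first conflict for $B^*$, all of $B^*\cup X_{B^*}$ endorses the set reported by a reliable critic, so the moves are sound. That conflict thus occurs at a valid state. It neither separates reliable critics nor deletes a reliable comparator, which proves the claim. The last round has no conflict, so the run for $B^*\cup X_{B^*}$ succeeds.

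*Protocol for $J_2>2h$.* Set aside $J_2-2h$ comparators and make one veto run for each singleton. Apply the preceding protocol to the remaining panel, using $2+\lfloor J_1/h\rfloor$ submissions. Either a comparator that was set aside belongs to $H$, or $H$ lies in the remaining panel.

*Impossibility.* For $J_2\le2h$, apply Lemma 2 to $M$ disjoint $h$-sets. For $J_2\ge2h$, apply it to all $h$-sets of comparators together with $\lfloor J_1/h\rfloor$ disjoint $h$-sets of critics. Each set of critics needs a 2-free family of its own. The sets of comparators need $J_2-2h+2$ more, by [10]. ∎

### B.4 Proof of Theorem 5

*Impossibility.* Suppose $J_1\ge\sum_cw_c$. Choose disjoint sets $B_c$ of aligned comparators with $|B_c|=w_c$. Let $\mathcal W$ consist of the sets $B_c\cup X$, where $X$ is a set of ordinary comparators and $q|X|+c\ge J_2$. Each has at least $h$ members, by the definition of $w_c$.

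An $N$-coloring of $\mathcal W$ induces a coloring of the pairs $(c,X)$. By Theorem 6 with $n=J_2$, some color contains $q$ pairwise disjoint members of $\mathcal W$. Lemma 2 gives $\mathrm{Succ}(N)<1$.

*Protocol.* Suppose $J_1<\sum_cw_c$, and put $D=(N-1)\kappa$. Sort the aligned comparators as in Appendix B.1. In a given round, let $b_0\le\dots\le b_{N\kappa}$ be the sizes of the $N\kappa+1$ largest blocs, padded with zeros. We claim that some $c\in\{0,\dots,D\}$ satisfies

$$\sum_{i=c}^{c+q-1}b_i<\sum_{i=c}^{c+q-1}w_i. \tag{2}$$

Suppose not. Tile the indices from the bottom with windows of length $q$, leaving a set $T$ of fewer than $q$ top indices. Since $\sum b_i<\sum w_i$, we must have $\sum_Tb_i<\sum_Tw_i$. So $b_j\le w_j-1$ for some $j\in T$. The $w_i$ in any window differ by at most one. Every index $i\notin T$ of the top window therefore has $b_i\le b_j\le w_j-1\le w_i$. Then the top window satisfies (2), a contradiction.

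Before truncation to $[0,h]$, the $q$ terms on the right of (2) are integers that differ by at most one and sum to $qh-J_2+c$. After truncation they sum to $\min\{qh,(qh-J_2+c)_+\}$. So (2) implies

$$\sum_{i=c}^{c+q-1}b_i+(J_2-c)_+<qh. \tag{3}$$

Choose representatives of the $D-c$ largest blocs, or of all blocs if there are fewer. Also choose $\min\{c,J_2\}$ ordinary comparators. Distribute these at most $D$ singletons among $N-1$ veto runs, at most $\kappa$ to each.

The last run uses all $h$-sets made of unchosen ordinary comparators and members of at most one unrepresented bloc. Any $q$ such sets meet at most $q$ unrepresented blocs. By (3) they cannot be pairwise disjoint, so this family is $q$-free.

Submit the $N$ runs of the last round. If $H$ contains a chosen ordinary comparator, the corresponding run succeeds. If $H$ meets a represented bloc, Lemma 3 applies. Otherwise $H$ belongs to the last family, and the last run succeeds. ∎

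## C Proof of Theorem 6

We use the following standard facts [18], where $(-1)$-connected means nonempty.

- The join of an $a$-connected and a $b$-connected complex is $(a+b+2)$-connected.
- The union of two $a$-connected subcomplexes with $(a-1)$-connected intersection is $a$-connected.
- The order complex of $t$ consecutive ranks of the proper part of a Boolean lattice is shellable, and hence $(t-2)$-connected.

We also use Dold's theorem [19]: for $D\ge1$, there is no $\mathbb Z_p$-equivariant map from a $(D-1)$-connected $\mathbb Z_p$-complex to the sphere $S^{D-1}$ with a free linear action.

### C.1 Allocations with nested lists

For $\ell_1\le\dots\le\ell_t$, let $K(\ell_1,\dots,\ell_t)$ be the space of tuples $(z_1,\dots,z_t)$ of probability vectors with pairwise disjoint supports, where $z_i$ is supported in $[\ell_i]$. It is a subcomplex of a product of simplices. For equal $\ell_i$, the next lemma is known [20].

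**Lemma 4 (Nested lists).** *If $e\ge0$ and $\ell_i\ge i+e$ for all $i$, then $K=K(\ell_1,\dots,\ell_t)$ is $(e-1)$-connected.*

*Proof.* Giving element $i$ to $z_i$ shows that $K$ is nonempty. For $t\le1$ it is contractible. Assume $e\ge1$ and $t\ge2$, and induct on $\sum\ell_i$. Let $x=\ell_t$, and let $s$ be the first index with $\ell_s=x$.

Let $A$ be the subcomplex in which no $z_i$ with $i\ne s$ uses $x$. Moving $z_s$ linearly to the point mass at $x$ deforms $A$ onto a copy of $K(\ell_1,\dots,\ell_{s-1},x-1,\dots,x-1)$ with $t-1$ entries. Since $x-1\ge t-1+e$, this is $(e-1)$-connected. If $s=t$, then $A=K$ and we are done.

Otherwise, let $B$ be the subcomplex in which $z_s$ does not use $x$. It is obtained by lowering $\ell_s$ to $x-1\ge s+e$, so it is $(e-1)$-connected. The intersection $A\cap B$ is obtained by lowering all of $\ell_s,\dots,\ell_t$ to $x-1$, so it is $(e-2)$-connected. Since $K=A\cup B$, the lemma follows. ∎

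More generally, an *allocation* of a finite set to a collection of slots gives each slot a nonnegative vector on that set, with pairwise disjoint supports. Suppose some slots have lists, and these lists are nested with sizes $\ell_1\le\dots\le\ell_t$. Consider the allocations in which the support of each such slot meets its list. This space deforms onto $K(\ell_1,\dots,\ell_t)$: move each slot that has a list linearly to its normalized restriction to that list, and move the other slots to zero. So Lemma 4 applies to it.

### C.2 A statement that multiplies over factors

**Proposition 1.** *Let $q\ge2$, $N,u\ge1$ and $n\ge0$. Put $D=(N-1)(q-1)$ and $C=\{0,\dots,qu+D-1\}$. Call a pair $(I,X)$ with $I\subseteq C$ and $X\subseteq[n]$* winning *if $I$ contains distinct elements $c_0,\dots,c_{u-1}$ with*

$$c_i\ge n-q|X|+qi\qquad(0\le i<u).$$

*Every $N$-coloring of the winning pairs has $q$ pairs of one color that are pairwise disjoint in both coordinates.*

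Theorem 6 follows by taking $u=1$ and giving $(I,X)$ the color of $(\max I,X)$.

*Proof.* Steps 1–4 treat a prime $q=p$.

**Step 1: a poset of size profiles.** A *profile* is a vector $\tau$ of integers, indexed by $\mathbb Z_p$, whose entries differ by at most one and sum to $n-d$ for some $d=d(\tau)\in\{0,\dots,D\}$. Order the profiles coordinatewise. Replace each constant profile by $p$ incomparable copies, and call the resulting poset $\mathcal T$.

The group $\mathbb Z_p$ acts by cyclically shifting coordinates and copies. The action is free on elements, because $p$ is prime. It preserves $d$, so it is also free on chains.

The order complex $|\mathcal T|$ is a join of pieces of two kinds. A constant profile contributes $p$ points. The profiles strictly between two successive constant vectors contribute consecutive ranks of the proper part of a Boolean lattice. In either case, a piece spanning $t$ values of $d$ is $(t-2)$-connected. There are $D+1$ values in all, so $|\mathcal T|$ is $(D-1)$-connected.

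**Step 2: two allocation spaces.** Let $\Omega_1(\tau)$ consist of the allocations of $[n]$ to slots $(j,i)\in\mathbb Z_p\times[n]$ in which slot $(j,i)$ is nonzero whenever $i\le\tau_j$. If $n-d>0$, there are $n-d$ required slots, each with list $[n]$. Otherwise there are none, and the space is contractible. By Lemma 4, $\Omega_1(\tau)$ is $(d-1)$-connected.

Let $\Omega_2(\tau)$ consist of the allocations of $C$ to slots $(j,i)\in\mathbb Z_p\times\{0,\dots,u-1\}$ in which slot $(j,i)$ uses some index at least $n-p\tau_j+pi$. In decreasing order, the entries of $\tau$ are $\lceil(n-d-t)/p\rceil$ for $t=0,\dots,p-1$. If $\tau_j$ is the entry numbered $t$, the list of slot $(j,i)$ therefore has size at least

$$pu+D-d-(t+pi).$$

As the slot varies, $t+pi$ takes each value in $\{0,\dots,pu-1\}$ once. By Lemma 4, $\Omega_2(\tau)$ is $(D-d-1)$-connected.

As $\tau$ increases, $\Omega_1(\tau)$ shrinks and $\Omega_2(\tau)$ grows. A chain $\tau^0<\dots<\tau^e$ has $d(\tau^0)\ge e$ and $d(\tau^e)\le D-e$. Both $\Omega_1(\tau^0)$ and $\Omega_2(\tau^e)$ are thus $(e-1)$-connected.

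Let $\mathbb Z_p$ act on allocations by shifting $j$. Extending over skeleta, one orbit of simplices at a time, gives equivariant maps $g_1,g_2$ on $|\mathcal T|$ that send the simplex of this chain into $\Omega_1(\tau^0)$ and $\Omega_2(\tau^e)$, respectively. The extension is possible because, by monotonicity, the boundary of each simplex already maps into the required space.

**Step 3: splitting at the median.** We combine the two maps using the Alexander–Whitney approximation to the diagonal. Write $y\in|\mathcal T|$ as $\sum_i\lambda_i\tau^i$ along an increasing chain. Place intervals of lengths $\lambda_i$ in order along $[0,1]$. Let $y^-$ give $\tau^i$ twice the length of its interval inside $[0,1/2]$. Define $y^+$ likewise using $[1/2,1]$.

Both points depend continuously and equivariantly on $y$. The largest profile $\tau^-$ in the support of $y^-$ is at most the smallest profile $\tau^+$ in the support of $y^+$.

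Let $z_j(y)$ be the vector on $C\sqcup[n]$ obtained by summing the slots $(j,\cdot)$ of $g_2(y^-)$ and $g_1(y^+)$. The supports $(I_j,X_j)$ of these $p$ vectors are pairwise disjoint. Moreover, $|X_j|\ge\tau_j^+\ge\tau_j^-$, and $I_j$ contains distinct indices

$$c_i\ge n-p\tau^-_j+pi\ge n-p|X_j|+pi .$$

So every $(I_j,X_j)$ is winning.

**Step 4: the test map.** For each color $a$, define

$$f_{ja}(y)=\sum_{(I,X)\text{ of color }a}\ \prod_{x\in I\sqcup X}z_j(y)(x).$$

This is positive exactly when $(I_j,X_j)$ contains a winning pair of color $a$. By Step 3, every row of the $p\times N$ matrix $f(y)$ is nonzero. Normalize the rows to sum to one.

If the rows are equal for some $y$, then one color is positive in all of them, and we obtain the required $p$ pairs. For $N=1$ this always happens.

Otherwise, subtract the mean row from each row and scale the matrix to norm one. This gives an equivariant map from $|\mathcal T|$ to the unit sphere in the space of $p\times N$ matrices with zero row and column sums. That space has dimension $D$. Cyclic row shifts act freely on its sphere, because $p$ is prime. This contradicts Dold's theorem and settles the prime case.

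**Step 5: composite $q$.** Let $q=q_1q_2$, and assume the proposition for both factors. Put $u'=q_1u+(N-1)(q_1-1)$. Then

$$q_2u'+(N-1)(q_2-1)=qu+D,$$

so the statement with parameters $(q_2,u')$ has the same index set $C$.

Let $(I',X')$ be winning for $(q_2,u')$, with witnesses $c'_0,\dots,c'_{u'-1}$. Consider the statement with parameters $(q_1,u)$ on the index set $\{0,\dots,u'-1\}$ and the ground set $X'$. If $(I,X)$ is winning there, with witnesses $l_i$, then

$$c'_{l_i}\ge n-q_2|X'|+q_2\bigl(|X'|-q_1|X|+q_1i\bigr)=n-q|X|+qi .$$

So $(\{c'_l:l\in I\},X)$ is winning for $(q,u)$ and has a color. By the case $q_1$, the pair $(I',X')$ contains $q_1$ disjoint winning pairs of one color. Give that color to $(I',X')$.

By the case $q_2$, there are $q_2$ disjoint pairs $(I',X')$ of the same color. Together they contain $q$ disjoint winning pairs of that color. ∎
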